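# Partial Derivatives of a Variance Function under an Unknown Design Density: A Sharp Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kou and Zhang estimate a partial derivative $\partial^m r$ of the variance function in a $d$-dimensional heteroscedastic model with bounded responses, known mean and known design density. Assuming boundary conditions and Hölder smoothness $s$ of this derivative alone, they obtain the almost sure uniform rate $(\ln n/n)^{s/(2\beta+d)}$, where $\beta=s+|m|$. We let the design density be unknown and only bounded above and below. As in their paper, the error law may depend on the covariates. The outcome is governed by $\kappa=\max_S |S|/(s+\sum_{i\in S}m_i)$, the maximum being over sets of coordinates. If $\kappa<2+d/\beta$, an estimator that uses neither the density nor $s$ attains the same rate. At equality the exponent is unchanged. If $\kappa>2+d/\beta$, the minimax rate is slower by a power of $n$. For first-order derivatives with $s\le1$ and $d\ge3$, we find the minimax exponent on both sides of the threshold. For a Lipschitz first derivative it is $1/(d+4)$ when $d\le6$ and $2(d-2)/(3d^2-3d-10)$ when $d\ge7$.

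**Keywords:** nonparametric estimation; partial derivative; strong convergence rate; heteroscedastic model; unknown design

**MSC:** 62G07; 62G20; 42C40

## 1. Introduction

We study the heteroscedastic model
$$Y_i=g(X_i)+f(X_i)U_i,\qquad i=1,\dots,n. \tag{1}$$
The pairs $(X_i,Y_i)$ are independent and identically distributed, $X_i$ has density $h$ on $[0,1]^d$, and $\mathbb E[U_i|X_i]=0$, $\mathbb E[U_i^2|X_i]=1$. The aim is to estimate $\partial^m r$ in the uniform norm, where $r=f^2$, $m\in\mathbb N^d$ and $|m|=\sum_i m_i$.

Much of the theory of variance estimation concerns the effect of an unknown mean. Wang et al. [2] give the minimax rates for a fixed univariate design, and Shen et al. [3] for a random one. Aronow and Lopatto [4] identify the minimax exponent for a constant variance under a rough multivariate design; see also Dobriban et al. [5]. These papers estimate the variance itself.

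For partial derivatives, Kou and Zhang [1] construct a wavelet estimator with almost sure uniform error of order $(\ln n/n)^{s/(2s+2|m|+d)}$. Apart from boundary conditions, their only smoothness assumption is that $\partial^m r$ lies in the Hölder space $H^s$. Their estimator integrates by parts and divides by $h(X_i)$, so $h$ must be known.

Local polynomial estimators reach this rate without knowing $h$ (Stone [6]), but under the assumption $r\in H^{s+|m|}$. In one dimension the two smoothness assumptions agree. For $d\ge2$ and $m\ne0$, the assumption in [1] is much weaker. For example, $\partial r/\partial x_1\in H^s$ allows $r$ to have only smoothness $s$ in the other variables. An unknown density can correlate these rough variations with $x_1$ and so imitate a derivative. Related confounding occurs for conditional treatment effects (Kennedy et al. [7], Hou and Li [8]), where the treatment is binary and no derivative is estimated.

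This paper determines when the exponent of [1] survives an unknown $h$. To our knowledge this has not been settled before. Below an explicit threshold we recover the rate of [1] without the density, the value of $s$ or the boundary conditions. Above it we prove that a polynomial loss is unavoidable. We also compute the exponent exactly for $|m|=1$, $s\le1$, $d\ge3$.

Several tools are borrowed. The weights are the minimax linear weights of Donoho [9], and we compare them with inverse-density weights, as do Hirshberg and Wager [10]. Adaptation uses the intersection of intervals of Goldenshluger and Nemirovski [11]. The comparison weights come from hyperbolic wavelet approximation [12,13] and the stability of least squares on random points [14]. Differences of close pairs appear in [3,5]. Priors that correlate the design with the regression function follow Robins et al. [15]; see also [4,7].

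Section 2 gives the hypotheses and the estimator. Section 3 proves three lemmas, and Section 4 states and proves the main theorem.

## 2. The Estimator

Write $\|x\|$ for the maximum norm of a point, $\|u\|_p$ for the $L^p$ norm of a function, and $|w|_p$ for the $\ell^p$ norm of a weight vector. The symbols $\lesssim$ and $\asymp$ hide constants independent of $n$.

Let $H^s(L)$ consist of the functions on $[0,1]^d$ whose derivatives up to order $\lceil s\rceil-1$ are bounded by $L$, those of top order being Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$. Put
$$\mathcal F_s(L)=\{u:\ \partial^\theta u\in H^s(L)\text{ for every }\theta\le m\}.$$
Then $\mathcal F_s(L)\subset\mathcal F_\sigma(dL)$ for $\sigma\le s$. We make the following assumptions.

**A1:** $r\in\mathcal F_s(L)$ for some $s>0$.

**A2:** A function $\tilde g$ with $\|\tilde g-g\|_\infty\le n^{-1/4}$ is given.

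**A3:** The unknown density satisfies $1/L\le h\le L$.

**A4:** $|Y_i-g(X_i)|\le L$.

For a suitable $L$, these follow from the hypotheses of [1, Theorem 1(ii)]. There $g$ is known, $\partial^m r\in H^s$, and each $\partial^\theta r$ with $\theta\le m$ vanishes on the boundary. Integrating from the boundary gives A1. The errors in [1] are described as uncorrelated with the covariates; the conditional moments in (1) are what its proof uses.

Define
$$\beta=s+|m|,\qquad |m_S|=\sum_{i\in S}m_i,\qquad \kappa=\max_{S\subset\{1,\dots,d\}}\frac{|S|}{s+|m_S|}. \tag{2}$$

Put $T_i=(Y_i-\tilde g(X_i))^2$, so that $|\mathbb E[T_i|X_i]-r(X_i)|\le n^{-1/2}$. For a point $x$, a trial smoothness $\sigma$ and $w\in\mathbb R^n$, let
$$\mathrm{Bias}_{\sigma,x}(w)=\sup_{u\in\mathcal F_\sigma(dL)}\Big|\sum_i w_iu(X_i)-\partial^m u(x)\Big|+\frac{|w|_1}{\sqrt n},$$
$$\mathrm{Dev}(w)=(L+1)^2\sqrt{(d+4)\ln n}\;|w|_2.$$
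Let $\hat w$ minimize $\mathrm{Bias}_{\sigma,x}^2+\mathrm{Dev}^2$. This criterion is continuous, coercive and strictly convex, so $\hat w$ is a well-defined measurable function of the design. Let $\mathcal I_\sigma(x)$ be the closed interval with centre $\sum_i\hat w_iT_i$ and half-length $\mathrm{Bias}_{\sigma,x}(\hat w)+\mathrm{Dev}(\hat w)$.

Divide $[0,1]^d$ into $n^d$ equal cubes. At the centre $x$ of each cube, take the largest $k\le n$ for which
$$\mathcal I_{1/\ln n}(x)\cap\mathcal I_{2/\ln n}(x)\cap\dots\cap\mathcal I_{k/\ln n}(x)\ne\emptyset. \tag{3}$$
On that cube, define $\widehat{\partial^m r}$ as the midpoint of (3). The estimator uses $L$ and $\tilde g$, but neither $h$ nor $s$.

The analysis uses Alpert's multiwavelets [12]. Let $P_j$ be the orthogonal projection of $L^2[0,1]$ onto piecewise polynomials of degree less than $M=\lceil\beta\rceil$ on dyadic intervals of length $2^{-j}$. Put $\Delta_0=P_0$ and $\Delta_j=P_j-P_{j-1}$. For $\mathbf j\in\mathbb N^d$ and $J\ge1$, let
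$$\Delta_{\mathbf j}=\Delta_{j_1}\otimes\dots\otimes\Delta_{j_d},\qquad \Pi=\sum_{|\mathbf j|\le J}\Delta_{\mathbf j}.$$
Thus $\Pi$ is an orthogonal projection; call its range $V$. The kernel of $\Delta_j$ is $O(2^j)$ and, for $j\ge1$, vanishes unless both arguments lie in one dyadic interval of length $2^{1-j}$. Hence
$$\sup_x\Pi(x,x)\lesssim J^d2^J,\qquad \sup_x\int|\Pi(x,y)|\,dy\lesssim J^d. \tag{4}$$

## 3. Three Lemmas

The first lemma explains the role of $\kappa$.

**Lemma 1.** *If $u\in\mathcal F_s(C)$, then $\|u-\Pi u\|_\infty\lesssim J^d2^{-J/\kappa}$.*

**Proof.** For $j_i\ge1$, the kernel of $\Delta_{j_i}$ has $M$ vanishing moments. Its $m_i$-fold antiderivative is therefore supported in the same interval, has $L^1$ norm $O(2^{-j_im_i})$, and has $M-m_i\ge\lceil s\rceil$ vanishing moments.

Integrate by parts $m_i$ times in every coordinate with $j_i\ge1$. Then apply Taylor's formula to the resulting derivative of $u$, in a coordinate where $j_i$ is largest. This gives
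$$\|\Delta_{\mathbf j}u\|_\infty\lesssim2^{-m\cdot\mathbf j-s\max_i j_i}.$$
With $S_v=\{i:j_i>v\}$, definition (2) yields
$$m\cdot\mathbf j+s\max_i j_i=\int_0^{\max_i j_i}(s+|m_{S_v}|)\,dv\ \ge\ \frac1\kappa\int_0^\infty|S_v|\,dv=\frac{|\mathbf j|}{\kappa}.$$
Summing over $|\mathbf j|>J$ completes the proof. □

The second lemma replaces an integral by a weighted sum of random evaluations. Write $x=(t,z)$ with $t=x_1$. We need two sampling schemes.

- Scheme I: $\omega\in[0,1]^d$ and $\ell_\omega u=u(\omega)$.
- Scheme II: $\omega=(t,t',z)\in[0,1]^{d+1}$ and $\ell_\omega u=(u(t,z)-u(t',z))/\sqrt2$.

In Scheme I, call every bounded function *admissible*. In Scheme II, also require that its integral in $t$ vanish for all $z$. In both schemes, $\int\ell_\omega v\,\ell_\omega u\,d\omega=\langle v,u\rangle$ for admissible $v$.

**Lemma 2.** *Fix $0<\delta<1$. Let $\{\omega_i\}$ be a union of independent random sets, each with at most one point. Suppose its intensity is $Np(\omega)$ with $p\asymp1$. For large $N$, with probability at least $1-\exp(-N^{\delta/4})$, every admissible $\psi$ has weights $w_i$ such that*
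$$|w|_2^2\lesssim\|\psi\|_2^2/N,\qquad |w|_1\lesssim(\ln N)^{C}\|\psi\|_1,$$
$$\Big|\sum_i w_i\ell_{\omega_i}u-\langle\psi,u\rangle\Big|\lesssim(\ln N)^CN^{-(1-\delta)/\kappa}\|\psi\|_1$$
*uniformly over $u$ in any fixed ball $\mathcal F_s(L')$.*

**Proof.** Take $J=\lfloor(1-\delta)\log_2N\rfloor$, and let $V_0$ be the admissible part of $V$. Averaging in $t$ commutes with $\Pi$, so $\Pi\psi\in V_0$. Let $k_i\in V$ represent $\ell_{\omega_i}$ on $V$. Then $k_i\in V_0$, since in Scheme II it is orthogonal to the functions of $z$ alone. On $V_0$ define
$$\Gamma v=\sum_i\frac{\ell_{\omega_i}v}{Np(\omega_i)}\,k_i .$$
This is a sum of independent positive semidefinite operators, and $\mathbb E\Gamma=I$. By (4), each summand has norm at most $R=CJ^d2^J/N$. The matrix Chernoff inequality [16, Theorem 1.1] gives
$$\mathbb P(\|\Gamma-I\|_{2\to2}>\eta)\le2\dim(V_0)\exp(-\eta^2/3R),\qquad 0<\eta\le1.$$
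Take $\eta=N^{-\delta/3}$. Bernstein's inequality also shows that every dyadic box $B$ of volume at least $2^{-J}$ contains at most $CN\operatorname{vol}(B)$ evaluation points. Both properties hold with the stated probability, and we assume them from now on.

For $|\mathbf j|\le J$, the function $\Delta_{\mathbf j}v$ is a polynomial on each dyadic box with sides $2^{-j_1},\dots,2^{-j_d}$. Equivalence of norms on polynomials gives, for $v\in V$,
$$\sum_i|\ell_{\omega_i}v|\lesssim N\sum_{|\mathbf j|\le J}\|\Delta_{\mathbf j}v\|_1\lesssim NJ^d\|v\|_1. \tag{5}$$
As $\|k_i\|_1\lesssim J^d$, it follows that $\|I-\Gamma\|_{1\to1}\lesssim J^{2d}$.

Set
$$v=\Gamma^{-1}\Pi\psi=\sum_{k\ge0}(I-\Gamma)^k\Pi\psi,\qquad w_i=\frac{\ell_{\omega_i}v}{Np(\omega_i)}.$$
The terms with $k\le6/\delta$ have total $L^1$ norm at most $J^C\|\psi\|_1$. The others have total $L^2$ norm at most $2N^{-2}\|\Pi\psi\|_2\lesssim\|\psi\|_1$, by (4). Hence (5) gives the bound on $|w|_1$. Next,
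$$|w|_2^2\lesssim\langle\Gamma v,v\rangle/N\lesssim\|\psi\|_2^2/N.$$
Finally, $\sum_iw_i\ell_{\omega_i}u=\langle\Gamma v,u\rangle=\langle\psi,u\rangle$ for $u\in V$. For general $u$ the error is at most $C(|w|_1+\|\psi\|_1)\|u-\Pi u\|_\infty$, and Lemma 1 applies. □

The third lemma supplies the lower bounds. Suppose $\kappa>2+d/\beta$, and fix a set $S$ attaining the maximum in (2). Put $D=|S|$ and $e=d-D$. Since $\kappa>d/\beta$, we have $e\ge1$. By maximality, $m_i\ge1$ for $i\notin S$, so $e\le|m|$.

**Lemma 3.** *Let $\kappa>2+d/\beta$, and let $b$ lie between two fixed negative powers of $n$. Put $\epsilon=b^\beta$ and $\lambda=n\epsilon^\kappa$. Fix $K$, and let $b=\tau_0<\tau_1<\dots<\tau_K=1/4$ with $\tau_{k+1}\ge2\tau_k$. Assume*
$$nb^d\epsilon^2\lambda\tau_1^e\le1 \tag{6}$$
*and one of the following:*

*(a) $K=1$ and $\lambda\le1$.*

*(b) $|m|=1$, $s\le1$, $\kappa\ge4$ and $K\ge2$; the ratio $Q=\tau_{k+1}/\tau_k$ is the same for $1\le k<K$; and $\lambda^2Q^2\le\tau_1^{\kappa-2}$.*

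*If $L\ge L_0(d,m,s)$, there is $c>0$ with the following property for large $n$. Every estimator has uniform error at least $cb^s$ with probability at least $1/4$, under some law satisfying A1–A4 in which $g=\tilde g=0$ and $r$ vanishes near the boundary.*

**Proof.** We hide a bump of height $\epsilon$ behind finer oscillations that are correlated with the design. The finest level cancels the bump at isolated sample points. In case (b), the intermediate levels also cancel it at most close pairs.

*Step 1: The variance functions.* Centre the cube at the origin and write $x=(t,z)$, where $z\in\mathbb R^D$ collects the coordinates in $S$. Fix a smooth $r_0$ with values in $[0,1]$, equal to $1$ on $\|x\|\le1/4$ and vanishing near the boundary.

Let $\chi(t)$ and $\phi(z)$ be smooth cutoffs with values in $[0,1]$, equal to $1$ on the ball of radius $1/2$ and vanishing outside the open unit ball. Put $\chi_k(t)=\chi(t/\tau_k)$ and $I_k=\{\|t\|<\tau_k\}$. Then $\chi_k=1$ on $I_{k-1}$. Define $\rho_k$ by
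$$\rho_k^{\,s+|m_S|}\,\tau_k^{\,|m|-|m_S|}=\epsilon,\qquad \rho=\rho_K.$$
Thus $b=\rho_0>\dots>\rho_K$ and $n\rho^D\asymp\lambda$. In case (b), $n\rho_k^D=\lambda\tau_k^{-\kappa}$ and $\lambda\le\tau_1$.

Let $\varphi_{k,y}(z)=\varphi((z-y)/\rho_k)$, $y\in\rho_k\mathbb Z^D$, be a smooth nonnegative partition of unity, with $\varphi_{k,y}=0$ unless $\|z-y\|<\rho_k$. Introduce signs $\xi_{l,k,y}=\pm1$ for $0\le l<k\le K$ and $\|y\|\le2b$. For a small constant $c_1$, put
$$G_{l,K}=c_1^{-1}\sum_y\xi_{l,K,y}\varphi_{K,y},\qquad G_{l,k}=c_1^{-2}\sum_y\xi_{l,k,y}\varphi_{k,y}\quad(k<K).$$
Define recursively
$$B_K=\chi_K,\qquad B_l=\chi_l-\sum_{k>l}G_{l,k}B_k,\qquad F=c_0\,\epsilon\,\phi(z/b)B_0 .$$
With $R_k=\chi_k-G_{k,K}\chi_K$, the recursion unfolds for $l<K$ as
$$B_l=\sum_{l=k_0<\dots<k_q<K}(-1)^q\,G_{k_0,k_1}\cdots G_{k_{q-1},k_q}\,R_{k_q}, \tag{7}$$
where $q=0$ is included.

The function $F$ is a sum of boundedly many terms $c_0\epsilon\,u(z)\chi_k(t)$, where the derivatives of $u$ of order $a$ are $O(\rho_k^{-a})$. For $\theta\le m$, the $\theta$-derivative of such a term is $O(c_0\rho_k^s)$, and each further derivative costs at most a factor $C/\rho_k$. Hence $r_0+F\in\mathcal F_s(L)$ and $|F|\le1/2$ for small $c_0$.

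On $I_0$, the operator $\partial^m$ annihilates all terms with $k\ge1$, because it differentiates in $t$. So at some point $x_*$, the value $\partial^mF(x_*)$ does not depend on $\xi$ and has size $\asymp b^s$.

Given $X$, let $Y=\pm\sqrt2$ with probability $r(X)/4$ each, and $Y=0$ otherwise. We test $r=r_0$ against $r=r_0+F$, using the same prior on the design under both hypotheses.

*Step 2: The designs.* Partition $\mathbb R^D$ into cubes $\nu$ of side $\rho$. Let $\tilde h$ be the product of the following factors. For each sign $\xi_{l,K,y}$, take
$$1+c_1\xi_{l,K,y}\,\chi_l(t)\,\mathbf 1\{\|z-y\|<\rho\}. \tag{8}$$
For each sign $\xi_{l,k,y}$ with $k<K$ and each $\nu$ meeting $\{\|z-y\|\le3\rho_k\}$, introduce a separate sign $\alpha$ and take
$$1+c_1\alpha\Big[\chi_l(t)\mathbf 1\{z\in\nu\}+\xi_{l,k,y}\mathbf 1\{t\in I_{k+1}\setminus I_k,\ \operatorname{dist}(z,\nu)<2\rho\}\Big]. \tag{9}$$
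At each point only boundedly many factors differ from $1$. For small $c_1$, the density $h=\tilde h/\int\tilde h$ therefore lies in $[1/4,4]$.

Give each configuration of signs prior probability proportional to $(\int\tilde h)^n$. Its posterior probability given the design is then proportional to $\prod_i\tilde h(X_i)$. Thus the signs $\xi_{l,k,y}$ are independent given the design. A bar will denote expectation given the design; it factorizes over each product in (7).

Sample points with $t_i\notin I_K$ have $F=0$ and $\tilde h=1$, and we ignore them. For the others we use the following terms.

- Points $i\ne j$ are *neighbours* if $\|z_i-z_j\|<2\rho$.
- Point $i$ is *crowded* if at least two other points lie within $5\rho$ of it in $z$.
- For $l<k<K$, an *$(l,k)$-link* is a pair within $3\rho$ of each other in $z$, with an *inner* point in $I_l$ and an *outer* point in $I_{k+1}\setminus I_k$. It is *near* $i$ if its inner point is within $5\rho_k$ of $z_i$.

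Let $\|z_i\|<b$. By (8), $\bar G_{l,K}(z_i)=0$ if neither $i$ nor any neighbour lies in $I_l$. If exactly one of these points, say $j$, lies in $I_l$, then
$$\bar G_{l,K}(z_i)=\eta_{ij}\chi_l(t_j),\qquad \eta_{ij}=\sum_y\varphi_{K,y}(z_i)\mathbf 1\{\|z_j-y\|<\rho\},\qquad \eta_{ii}=1. \tag{10}$$
In particular, $\bar R_k(X_i)=0$ for all $k<K$ if $i$ has no neighbour.

Now multiply (9) over the sample and average over $\alpha$. The result is free of $\xi_{l,k,y}$ unless both terms in the bracket are active at some sample points. If each is active at exactly one point, the result is $1+c_1^2\xi_{l,k,y}\chi_l(t_j)$, with $j$ the inner point. This has two consequences.

- If no $(l,k)$-link is near $i$, then $\bar G_{l,k}(z_i)=0$.
- Suppose $i$ is uncrowded and forms with its neighbour the pair $\{j,j'\}$, where $t_{j'}\in I_{k+1}\setminus I_k$. If no other $(l,k)$-link is near $i$, then
$$\bar G_{l,k}(z_i)=\chi_l(t_j). \tag{11}$$

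*Step 3: Few points escape cancellation.* Let $\mathcal N$ be the set of points with $\|z_i\|<b$ that have a neighbour, and put $\mathcal B_l=\{i\in\mathcal N:\bar B_l(X_i)\ne0\}$. We prove
$$\mathbb P(i\in\mathcal B_l)\lesssim b^D\lambda(\tau_l\tau_{l+1})^e,\qquad 0\le l<K. \tag{12}$$

We first claim that $i\in\mathcal B_l$ forces the following configuration. There are indices $l=k_0<\dots<k_q=k<K$ and, for $1\le p\le q$, a $(k_{p-1},k_p)$-link $\Lambda_p$ near $i$. In addition there is one of two groups:

(T1) three points, including $i$, within $5\rho$ of $z_i$, one of them in $I_k$;

(T2) $i$ and a neighbour, one in $I_k$ and the other in $I_{k+1}$, this pair being disjoint from $\Lambda_q$ when $q\ge1$.

If $i$ is crowded, any term of (7) with nonzero conditional mean supplies the links and (T1).

Otherwise let $\{j,j'\}$ consist of $i$ and its neighbour, with $\|t_j\|\le\|t_{j'}\|$. Every other link is disjoint from this pair. Let $k^*\ge0$ be the least index with $t_{j'}\in I_{k^*+1}$. A term of (7) with nonzero conditional mean supplies the links and (T2) if $k_q>k^*$, or if $q=0$ and $l=k^*$. This settles the case $l\ge k^*$.

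For $l<k^*$, it remains to consider the terms with $k_q\le k^*$. By (10),
$$\bar R_k(X_i)=\chi_k(t_j)\bar R_{k^*}(X_i)\qquad(k<k^*).$$
Combine each sequence ending at $k<k^*$ with its extension by $k^*$. Their joint contribution contains the factor
$$\big(\chi_k(t_j)-\bar G_{k,k^*}(z_i)\big)\bar R_{k^*}(X_i).$$
By (11), it can be nonzero only if $t_j\in I_{k^*}$ and another $(k,k^*)$-link is near $i$. This again gives the links and (T2), and the claim follows.

Given the signs, the design points are independent with density at most $4$. So a union bound over indices reduces (12) to counting volumes. The groups (T1) and (T2) contribute at most constant multiples of
$$b^D\lambda^2\tau_k^e\qquad\text{and}\qquad b^D\lambda(\tau_k\tau_{k+1})^e,$$
respectively. Since $\lambda\lesssim\tau_1^e$, this proves the required bound when $q=0$, and so settles case (a).

In case (b) we have $e=1$. Add the links in the order $\Lambda_q,\dots,\Lambda_1$, relaxing the constraint on the outer point of $\Lambda_p$ to $t\in I_{k_p+1}$. When $\Lambda_p$ is added, all earlier $t$-constraints are intervals containing $I_{k_p}$. Up to constants, its cost is as follows.

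- If its inner point is already present, shrinking that constraint costs $\tau_{k_{p-1}}/\tau_{k_p}$, and we disregard the outer point.
- If only its outer point is already present, the cost is $\lambda\tau_{k_{p-1}}\le\tau_{k_{p-1}}/\tau_{k_p}$.
- If both points are new, the cost is
$$n\tau_{k_{p-1}}\rho_{k_p}^D\cdot\lambda\tau_{k_p+1}=\frac{\tau_{k_{p-1}}}{\tau_{k_p}}\,\lambda^2\tau_{k_p}^{2-\kappa}Q\le\frac{\tau_{k_{p-1}}}{\tau_{k_p}}\cdot\frac{\tau_1}{\tau_{k_p+1}}.$$

The product of the costs is thus $O(\tau_l/\tau_k)$. Under (T2), both points of $\Lambda_q$ are new, which gains the further factor $\tau_1/\tau_{k+1}$. For either group the total is $O(b^D\lambda\tau_l\tau_1)$. There are boundedly many index sequences and coincidence patterns, so (12) follows.

*Step 4: The testing bound.* Write $F_i=F(X_i)$, and let $F'$ be an independent copy of $F$ given the design. For fixed signs, the likelihood ratio of the responses is $\prod_i(1+F_i(Y_i^2-1))$. Hence the conditional chi-square divergence $\mathcal D$ of the alternative from the null satisfies
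$$1+\mathcal D=\mathbb E\Big[\prod_i(1+F_iF_i')\,\Big|\,X_1,\dots,X_n\Big].$$
If $i$ has no neighbour, the level-$K$ signs in $F_i$ occur in no other factor. Averaging over them gives $F_i$ mean zero, by (7) and (10). These factors drop out, and $1+\mathcal D$ is at most the conditional mean of $\exp(Z)$, where
$$Z=\sum_{i\in\mathcal N}F_iF_i',\qquad \bar Z\lesssim c_0^2\epsilon^2|\mathcal B_0|.$$

Reveal the pairs $(\xi_{l,k,y},\xi'_{l,k,y})$ in order of increasing $k$. In $F$, the function $G_{l,k}$ always multiplies $B_k$, whose signs have not yet been revealed. The corresponding martingale increment of $Z$ is therefore $O(c_0^2\epsilon^2n_{k,y})$, where $n_{k,y}$ counts the points of $\mathcal B_k$ with $\|z_i-y\|<\rho_k$. The Azuma–Hoeffding bound gives
$$\ln(1+\mathcal D)\lesssim c_0^2\Big(\epsilon^2|\mathcal B_0|+\epsilon^4\sum_{k=1}^K|\mathcal B_k|\max_yn_{k,y}\Big). \tag{13}$$
By (6) and (12), $\epsilon^2\mathbb E|\mathcal B_0|\lesssim1$.

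For each fixed integer $p$, we have $\mathbb En_{k,y}^p\lesssim(1+\lambda n\rho_k^D)^p$. To see this, choose a neighbour for each of $p$ counted points. The resulting graph has at most $p$ components, each with at least two vertices, and each component contributes $O(\lambda n\rho_k^D)$. There are polynomially many $y$. So for any $\delta'>0$, with probability tending to one,
$$\max_yn_{k,y}\le n^{\delta'}(1+\lambda n\rho_k^D)\qquad\text{for all }k.$$

For $k=K$, use $\mathbb E|\mathcal N|\lesssim nb^D\lambda$ and $\lambda n\rho^D\lesssim1$. For $1\le k<K$, use (12) and $\lambda n\rho_k^D\le(Q\tau_k)^{-2}$. On the above event, the second term inside the bracket in (13) then has expectation at most
$$Cn^{\delta'}\epsilon^4nb^D\lambda\ \lesssim\ n^{\delta'}\frac{\epsilon^2}{(b\tau_1)^e}\ \le\ n^{\delta'}b^{2s}.$$
Here we used (6), $\tau_1\ge b$ and $e\le|m|$. The last quantity tends to zero for small $\delta'$.

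For small $c_0$, it follows that $\mathcal D\le1/4$ with probability at least $3/4$. The design has the same law under both mixtures, so their total variation distance is at most $1/2$. The values of $\partial^mr(x_*)$ under the two hypotheses differ by a constant multiple of $b^s$. Le Cam's testing inequality finishes the proof. □

## 4. Main Theorem

We say that the estimator *has rate* $v_n$ if, for some $C$ and uniformly over the laws satisfying A1–A4,
$$\mathbb P\big(\|\widehat{\partial^mr}-\partial^mr\|_\infty>Cv_n\big)=O(n^{-2}).$$
By the Borel–Cantelli lemma, its uniform error is then $O_{a.s.}(v_n)$. We call $v_n$ a *lower bound* if the conclusion of Lemma 3 holds with $v_n$ in place of $b^s$. In particular, lower bounds assume $L\ge L_0(d,m,s)$.

**Theorem 1.** *Consider model (1) under A1–A4 and the estimator defined by (3). Let $\delta>0$ be arbitrary.*

*(i) If $\kappa<2+d/\beta$, the estimator has rate*
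$$\Big(\frac{\ln n}{n}\Big)^{s/(2\beta+d)}.$$
*This sequence is a lower bound for all $s$, $m$ and $d$.*

*(ii) If $\kappa\ge2+d/\beta$, the estimator has rate $n^{-s/(\kappa\beta)+\delta}$. If $\kappa>2+d/\beta$, then*
$$n^{-2s/((\kappa+2)\beta+d)}$$
*is a lower bound, and $2s/((\kappa+2)\beta+d)<s/(2\beta+d)$.*

*(iii) Suppose $|m|=1$, $s\le1$ and $\kappa>2+d/\beta$, so that $\kappa=(d-1)/s$. Put*
$$\gamma=\frac{2s(\kappa-1)}{(\kappa-2)(2\beta+d)+\beta\kappa^2}.$$
*The estimator has rate $n^{-\gamma+\delta}$. If $\kappa\ge4$, which is automatic for $d\ge3$, then $n^{-\gamma-\delta}$ is a lower bound.*

**Remark 1.** The exponent of [1] is attainable under an unknown design if and only if $\kappa\le2+d/\beta$. Part (i) applies to every $s$ when $m=0$ or when all $m_i\ge1$. For $|m|=1$, its condition reads $d-1<2s^2+3s$. The laws in the lower bounds satisfy the hypotheses of [1], so the loss above the threshold is due entirely to not knowing $h$.

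**Remark 2.** For $|m|=s=1$, the critical dimension is $6$, and $\gamma=2(d-2)/(3d^2-3d-10)$ for $d\ge7$. In dimension $7$ the minimax exponent is $1/11$ with a known density and $5/58$ with an unknown one.

**Remark 3.** If $g$ is unknown and Hölder of order greater than $d/2$, a local polynomial fit on half of the sample provides A2 with probability $1-O(n^{-2})$.

**Proof.** We begin with a reduction common to the three upper bounds. Given the design, Hoeffding's inequality shows that
$$\Big|\sum_i\hat w_i(T_i-\mathbb E[T_i|X_i])\Big|\le\mathrm{Dev}(\hat w)$$
for all $n^{d+1}$ weight vectors, except with probability $O(n^{-2})$. On this event, $\partial^mr(x)\in\mathcal I_\sigma(x)$ for every centre $x$ and every grid value $\sigma\le s$.

Let $\sigma$ be the largest such grid value. The midpoint of (3) also lies in $\mathcal I_\sigma(x)$. Therefore
$$|\widehat{\partial^mr}(x)-\partial^mr(x)|\le2\sqrt2\,\inf_w\{\mathrm{Bias}_{\sigma,x}(w)+\mathrm{Dev}(w)\}. \tag{14}$$
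Passing from centres to all points adds $O(n^{-\min(s,1)})$, which is negligible. It thus suffices to exhibit good weights. They serve only for comparison, so they may depend on $h$ and on auxiliary randomness.

The constants below are locally uniform in the smoothness, and the exponents are locally Lipschitz in it. Since $0\le s-\sigma\le1/\ln n$, replacing $\sigma$ by $s$ changes the bounds by a bounded factor. We therefore write $s$ for $\sigma$.

Take a dyadic cube of side $b$ containing $x$. Let $K_x$ be a smooth kernel supported in its interior that reproduces at $x$ all polynomials of degree less than $s$. A rescaled fixed bump times a suitable polynomial has this property. Put $\psi_x=(-1)^{|m|}\partial^mK_x$. Integration by parts and Taylor's formula give, for $u\in\mathcal F_s(dL)$,
$$|\langle\psi_x,u\rangle-\partial^mu(x)|\lesssim b^s,\qquad\|\psi_x\|_1\lesssim b^{-|m|},\qquad\|\psi_x\|_2^2\lesssim b^{-2|m|-d}. \tag{15}$$

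**Proof of (i).** Apply Lemma 2 in Scheme I, with $N=n$, $p=h$ and a small parameter $\delta'$. By (15), with probability $1-O(n^{-2})$ the right side of (14) is at most a constant times
$$b^s+b^{-|m|}\Big[\sqrt{\frac{\ln n}{nb^d}}+(\ln n)^C\big(n^{-(1-\delta')/\kappa}+n^{-1/2}\big)\Big] \tag{16}$$
for all $x$. Choose $b^{2\beta+d}\asymp\ln n/n$. Both $1/\kappa$ and $1/2$ exceed $\beta/(2\beta+d)$. For small $\delta'$, expression (16) is therefore $O(b^s)$.

The lower bound is the classical argument [6]. Use the uniform design, the three-point responses of Lemma 3, and the functions $r_0+c_0b^\beta\Phi((x-x_k)/b)$, where $\Phi$ is a smooth bump. Choose $\asymp b^{-d}$ bumps with disjoint supports in the region where $r_0=1$. Their $m$th derivatives are separated by a multiple of $b^s$. Their Kullback–Leibler divergences from the law under $r_0$ are $O(c_0^2\ln n)$. Fano's inequality applies for small $c_0$.

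**Proof of (ii).** In (16), take $b^\beta\asymp n^{-1/\kappa}$. Then $nb^{2\beta+d}\gtrsim1$ and $n^{-1/2}\lesssim b^\beta$, which gives the upper bound.

For the lower bound, take $b=n^{-2/((\kappa+2)\beta+d)}$. Then $nb^d\epsilon^2\lambda=1$. The inequality $\kappa\beta>2\beta+d$ gives both $\lambda\le1$ and the stated comparison of exponents. Lemma 3(a) applies.

**Proof of (iii).** Take $m=(1,0,\dots,0)$. Since $d=s\kappa+1$, the condition on $\kappa$ is $\kappa>2s+3$. This implies $\kappa\ge4$ when $s\ge1/2$. When $s<1/2$ and $d\ge3$, we have $\kappa\ge2/s>4$.

Put
$$b=n^{-\gamma/s},\qquad\epsilon=b^\beta,\qquad\rho=\epsilon^{1/s},\qquad\lambda=n\epsilon^\kappa=n\rho^{d-1},\qquad\tau=\lambda^{2/(\kappa-2)}.$$
The definition of $\gamma$ gives
$$nb^d\epsilon^2\lambda\tau=1,\qquad\tau=b^{(\kappa-2s-3)/(\kappa-1)},\qquad N:=n\lambda\tau^2=(\tau/\epsilon)^\kappa. \tag{17}$$
In particular, $b<\tau<1$, $\lambda<1$ and $\epsilon>n^{-1/2}$, and $N$ is a positive power of $n$.

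For the upper bound, round $b$, $\rho$ and $\tau$ to dyadic values. Let $I=[t_0,t_0+\tau]$ be the dyadic interval containing the $t$-support of $\psi_x$. Divide $I\times[0,1]^{d-1}$ into cells $I\times\nu$, where $\nu$ has side $\rho$.

Use only an independent Poisson number of observations, with mean $n/2$. This number exceeds $n$ with exponentially small probability. The cells are now independent, with mean counts of order $\lambda\tau\le1$. From each cell containing exactly two points, say $(t,z)$ and $(t',z')$ in order of index, record
$$\omega=\Big(\frac{t-t_0}{\tau},\frac{t'-t_0}{\tau},z\Big).$$
By A3, the recorded points have intensity $\asymp n^2\rho^{d-1}\tau^2\asymp N$.

For $u\in\mathcal F_s(dL)$ and $v\in[0,1]$, put
$$u^\circ(v,z)=\frac{u(t_0+\tau v,z)-u(t_0,z)}{\tau},\qquad\psi^\circ(v,z)=\tau\psi_x(t_0+\tau v,z).$$
Since $u^\circ(v,z)=\int_0^v\partial_tu(t_0+\tau v',z)\,dv'$, we have $u^\circ\in\mathcal F_s(C)$. The function $\psi^\circ$ is admissible in Scheme II, and
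$$\langle\psi_x,u\rangle=\tau\langle\psi^\circ,u^\circ\rangle,\qquad\|\psi^\circ\|_1\lesssim b^{-1},\qquad\|\psi^\circ\|_2^2\lesssim\tau b^{-2-d}.$$
Because $s\le1$, each recorded pair satisfies
$$\frac{u(t,z)-u(t',z')}{\sqrt2}=\tau\ell_\omega u^\circ+O(\rho^s).$$

Apply Lemma 2 to $\psi^\circ$, and give the two points of the $i$th pair the weights $\pm w_i/\sqrt2$. By (15) and (17),
$$\mathrm{Bias}\lesssim b^s+\frac{(\ln n)^C}{b}\big(\rho^s+\tau N^{-(1-\delta')/\kappa}+n^{-1/2}\big)\lesssim b^s(\ln n)^CN^{\delta'/\kappa},$$
$$\mathrm{Dev}\lesssim\sqrt{\tau b^{-2-d}\ln n/N}\asymp b^s\sqrt{\ln n}.$$
A union bound over the $1/\tau$ intervals $I$, together with (14), gives the rate $n^{-\gamma+\delta}$ for small $\delta'$.

For the lower bound, return to the unrounded values. Fix $K\ge2$, and put $\tau_1=\tau$ and $Q=(4\tau)^{-1/(K-1)}$. Then $Q\to\infty$ and $Q\le n^{1/(K-1)}$. Apply Lemma 3(b) with bandwidth $b/Q$. This divides $\lambda$ by $Q^{\beta\kappa}\ge Q$, so condition (b) holds, and (17) gives (6). The resulting lower bound is
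$$(b/Q)^s\ge n^{-\gamma-1/(K-1)}.$$
Taking $K\ge1+1/\delta$ completes the proof. □

## 5. Conclusions

Under the smoothness assumption of Kou and Zhang, whether the design density must be known depends on $s$, $m$ and $d$. Their almost sure rate is attained adaptively without the density when $\kappa<2+d/\beta$, and its exponent is unattainable when $\kappa>2+d/\beta$. For first-order derivatives with $s\le1$ and $d\ge3$, one estimator attains the minimax exponent on both sides of the threshold.

Some questions remain open. At the threshold and in Theorem 1(iii), the rate is determined only up to a factor $n^{o(1)}$. In the remaining cases above the threshold, the upper and lower exponents do not match. The lower bounds use errors whose conditional law depends on the covariates, so they do not cover the submodel of independent errors.
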